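# Metric Entropy and the Hölder Continuity of Near-Best Approximations as Functions of the Constraint Set

Claude

*Autonomous unpublished manuscript*

Let $K$ be a closed bounded convex set in a real Hilbert space, and let the constraint set $C$ range over the closed convex subsets of $K$. The metric projection onto $C$ depends on $C$, in the Hausdorff distance, with Hölder exponent $\frac12$ and in general no better. We ask how much is gained by accepting a nearly best point of $C$. For $\frac23<\theta<1$ we show that exponent $\theta$ is attainable if and only if the entropy numbers of $K$ are $O(n^{-s})$, where $\theta=(2s+1)/(2s+2)$. For sets invariant under sign changes in an orthonormal basis, the same equivalence holds for all $\frac12<\theta<1$, with $n$-term approximation in place of entropy. The value $\frac23$ is critical: a noncompact set attains it, while in every Banach space a larger exponent forces compactness.

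## 1. Introduction

The constraints in an approximation problem are seldom known exactly, and one would like the computed approximation to be as insensitive to their errors as possible. Write $P_Cf$ for the point nearest to $f$ in a closed convex subset $C$ of a Hilbert space $X$, and $h$ for the Hausdorff distance. Daniel [7] proved that a change of order $\epsilon$ in $C$ moves $P_Cf$ by at most order $\sqrt\epsilon$. Under a rank condition he obtained order $\epsilon$ for perturbations of the coefficients of finitely many linear constraints, and he left the case of infinitely many open. We wish to determine which exponents between $\frac12$ and $1$ can be achieved, by any method whatever, for general convex constraints.

An example shows what must be given up. In $\mathbf R^2$ let $C_0$ be the segment from $(0,1)$ to $(1,1)$, and let $C_\epsilon$ be the triangle with vertices $(0,1+\epsilon)$, $(\sqrt\epsilon,1)$, $(1,1)$; this is a bounded form of the example in [7]. Then $h(C_0,C_\epsilon)\le\epsilon$, but the points nearest the origin are $(0,1)$ and $(\sqrt\epsilon,1)$. We must therefore allow approximations which are only nearly best. We shall still insist that they satisfy the constraints exactly.

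Some information about the approximating functions is also needed, for we shall see that on the convex subsets of the unit ball of $\ell_2$ no method improves on exponent $\frac12$. Such information is usually available, as a bound on a derivative or a restriction on shape. *Hereafter $K$ is a closed bounded convex set with more than one point, and the constraint sets range over the family $\mathcal H(K)$ of its nonempty closed convex subsets.*

A *selection* is any map $S$ on $\mathcal H(K)$ with $S(C)\in C$. It has *exponent* $\theta$ if $\|S(C)-S(D)\|\le c\,h(C,D)^\theta$ for some constant $c$. We say that $K$ has *near-projections of exponent* $\theta$ if for each bounded $U\subset X$ and each $\eta>0$ there are a map $Q$ and a constant $c$ such that

$$
\begin{gathered}
Q(f,C)\in C,\qquad \|Q(f,C)-P_Cf\|\le\eta,\\
\|Q(f,C)-Q(g,D)\|\le\|f-g\|+c\,h(C,D)^\theta
\end{gathered}\tag{1.1}
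$$

for all $f,g$ in $U$ and $C,D$ in $\mathcal H(K)$. Fixing $f$ turns $Q$ into a selection.

The answer involves two classical measures of size. The entropy number $e_n(K)$ is the infimum of the radii $r$ for which $2^n$ balls of radius $r$ cover $K$. Given an orthonormal basis $b_1,b_2,\dots$, the number $\sigma_n(K)$ is the supremum over $x$ in $K$ of the error of best approximation to $x$ by a combination of at most $n$ basis vectors, which may depend on $x$. *The numbers $s>0$ and $\frac12<\theta<1$ are always related by*

$$
\theta=\frac{2s+1}{2s+2},\qquad s=\frac{2\theta-1}{2-2\theta}.\tag{1.2}
$$

Our main result, Theorem 3.4, states that in Hilbert space, for $\theta>\frac23$, three conditions are equivalent: $K$ has near-projections of exponent $\theta$; $K$ has a selection of exponent $\theta$; and $e_n(K)=O(n^{-s})$. Theorem 3.5 is the analog with $\sigma_n$ for sign-invariant sets, and needs no restriction to $\theta>\frac23$. Section 2 contains the construction and Section 3 the converse. In Section 4 we allow an arbitrary Banach space. There we show that exponents above $\frac23$ force compactness, and that all exponents below $1$ are attainable exactly when $e_n(K)$ decays faster than every power.

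The extreme cases have long been understood. In $\mathbf R^n$ the Steiner point is a Lipschitz selection, with a constant of the optimal order $\sqrt n$, whereas the bounded convex sets of an infinite dimensional space admit no Lipschitz selection; see [14, 20, 22], and [13] for recent work on the space of convex sets. Hölder retractions onto compact convex sets are constructed in [15], and entropy is related to Lipschitz stable approximation in [6]; those results concern dependence on $f$ for a fixed set. We know of no earlier characterization of the intermediate exponents for dependence on $C$.

## 2. Hölder Continuity with Exponents Above One Half

*In this section $X$ is a real Hilbert space.* We write $d_C$ for the distance function of $C$, so that $|d_C-d_D|\le h(C,D)$, and $\mathbf E$ for expectation. The letter $c$ stands for constants which may change from line to line. We assume that, for some $a>0$ and all $n\ge1$, either

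$$
e_n(K)\le \tfrac14 an^{-s},\qquad\text{where } s\ne\tfrac12,\tag{2.1}
$$

or

$$
\sigma_n(K)\le an^{-s}.\tag{2.2}
$$

We shall approach $C$ in infinitely many steps, each an average of randomly perturbed minimizers. Averaging over a random linear term is the idea behind the Steiner point and the perturbation methods of [11]. The estimates in Lemma 2.4 use the chaining argument of [9] and are of a type familiar from least squares estimation [5] and thresholding [8].

For $j\ge0$ put $r_j=a2^{-js}$ and $t_j=2^{-j/2}r_j$. Let $\zeta_1,\zeta_2,\dots$ be independent random variables with density $\cos^2(\pi u/2)$ on $[-1,1]$.

Under Eq. (2.1), choose $N_j\subset K$ with at most $2^{2^j}$ points and within distance $r_j$ of every point of $K$. Let $\pi_jx$ be a point of $N_j$ nearest to $x$. By convexity, $\operatorname{diam}K\le4e_1(K)\le a$. At level $j$, let $\{b_i\}$ be an orthonormal basis of the span of $N_j$. Under Eq. (2.2), let $\{b_i\}$ be the given basis. With $x_i=\langle b_i,x\rangle$, define

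$$
\Psi_j(x)=
\begin{cases}
-t_j\sum_i\zeta_ix_i\ \text{ on }\operatorname{conv}N_j,\ \ +\infty\text{ elsewhere},&\text{under Eq. (2.1)},\\[2pt]
t_j\sum_i\,(2|x_i|-\zeta_ix_i),&\text{under Eq. (2.2)}.
\end{cases}\tag{2.3}
$$

In both cases $\Psi_j$ is proper, convex, and lower semicontinuous. Its domain is not random and lies in the closed span of the $b_i$.

**Lemma 2.4.** *There is a constant $A$, depending only on $s$, such that to each $j$ and each $y$ in $K$ there corresponds a nonrandom $y'$ in the domain of $\Psi_j$ for which $\|y-y'\|\le r_j$ and the variable*

$$
Z=\sup_x\big\{\Psi_j(y')-\Psi_j(x)-\tfrac18\|x-y'\|^2\big\}
$$

*satisfies $\mathbf EZ\le Ar_j^2$.*

*Proof.* Under Eq. (2.2), let $y'$ retain the $2^j$ coordinates of $y$ of largest modulus. Each term of $\Psi_j$ is nonnegative, vanishes at zero, and has Lipschitz constant at most $3t_j$. Hence
$$
\Psi_j(y')-\Psi_j(x)\le3t_j2^{j/2}\|x-y'\|=3r_j\|x-y'\|,
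$$
and $Z\le18r_j^2$.

Under Eq. (2.1), take $y'=\pi_jy$ and write $\zeta=\sum\zeta_ib_i$. The $\zeta_i$ are symmetric and bounded by one, so $\mathbf E\exp\langle\zeta,w\rangle\le\exp(\|w\|^2/2)$ for all $w$. Consequently the maximum of $|\langle\zeta,w\rangle|$ over $m$ vectors of norm at most $r$ has expectation at most $r\sqrt{2\log 2m}$. In particular,
$$
W_k=\max_{x\in K}|\langle\zeta,\pi_{k+1}x-\pi_kx\rangle|
\quad\text{satisfies}\quad
\mathbf EW_k\le c2^{k/2}r_k=ca2^{k(1/2-s)}.
$$

Suppose $s<\frac12$, and discard the quadratic term in $Z$. The remaining linear function attains its maximum over $\operatorname{conv}N_j$ at a point of $N_j$. Therefore
$$
Z\le t_j\Big(\max_{p,p'\in N_0}\langle\zeta,p-p'\rangle+2\sum_{k<j}W_k\Big),
$$
and $\mathbf EZ\le ct_j2^{j/2}r_j=cr_j^2$.

Suppose $s>\frac12$. For $x$ in $K$ we have $\langle\zeta,x-\pi_jx\rangle\le\sum_{k\ge j}W_k$ and $\|x-y'\|^2\ge\frac12\|\pi_jx-y'\|^2-r_j^2$. Thus
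$$
Z\le t_j\sum_{k\ge j}W_k+\tfrac18r_j^2+\max_{w\in N_j-y'}Y_w,
\qquad Y_w=t_j\langle\zeta,w\rangle-\tfrac1{16}\|w\|^2.
$$
The first term has expectation at most $cr_j^2$. Since $\mathbf E\exp(Y_w/8t_j^2)\le1$, Jensen's inequality bounds the expectation of the last by $8t_j^2\log|N_j|\le8r_j^2$. Q.E.D.

We can now describe one step. Fix $j$ and a number $R\ge r_j$. For $z$ in $X$ and $C$ in $\mathcal H(K)$, let $x_\zeta(z,C)$ minimize

$$
\tfrac12\|x-z\|^2+2R\,d_C(x)+\Psi_j(x),\tag{2.5}
$$

and put $F(z,C)=\mathbf E\,x_\zeta(z,C)$. The minimizer exists and is unique by strong convexity. The infimum may be taken over a fixed countable set, so the minimizer is a limit of measurable approximate minimizers. It is bounded as a function of $\zeta$: in the first case it lies in $K$, and in the second we may compare it with $x=0$. Thus $F$ is well defined.

**Proposition 2.6.** *Let $B=A+4$ and $\epsilon=h(C,D)$. Then:*

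(1) $\|F(z,C)-F(z',C)\|\le\|z-z'\|$;

(2) $\|F(z,C)-F(z,D)\|\le\min\{2\sqrt{R\epsilon},\ 2\pi R\epsilon/t_j\}$;

(3) *if $d_C(z)\le R$, then $d_C(F(z,C))\le Br_j$ and $\|F(z,C)-P_Cz\|\le B\sqrt{Rr_j}$.*

*Proof.* For fixed $\zeta$ the map $z\mapsto x_\zeta(z,C)$ is the proximal map of a convex function, and so is nonexpansive. This gives (1).

The function (2.5) exceeds its minimum at any $x$ by at least $\frac12\|x-x_\zeta(z,C)\|^2$. We use this at $x=x_\zeta(z,D)$, interchange $C$ and $D$, and add, much as in [7]. The result is $\|x_\zeta(z,C)-x_\zeta(z,D)\|^2\le4R\epsilon$, which gives the first bound in (2).

For the second, let $V_C(\zeta)$ be the minimum value of (2.5), so that $|V_C-V_D|\le2R\epsilon$. Increasing $\zeta_i$ by $u$ has the same effect on the minimizer as adding $t_jub_i$ to $z$. Hence the minimizer is continuous in $\zeta_i$, and comparison of the minimum values at neighboring values of $\zeta_i$ gives
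$$
\partial V_C/\partial\zeta_i=-t_j\langle b_i,x_\zeta(z,C)\rangle.
$$
Our density vanishes at $\pm1$ and has logarithmic derivative $-\pi\tan(\pi u/2)$. Integration by parts therefore yields
$$
-t_j\langle b_i,F(z,C)-F(z,D)\rangle=\pi\,\mathbf E\big[(V_C-V_D)\tan(\pi\zeta_i/2)\big].
$$
The variables $\tan(\pi\zeta_i/2)$ are orthonormal, so Bessel's inequality completes the proof of (2).

For (3), let $y=P_Cz$, take $y'$ from Lemma 2.4, and write $x=x_\zeta(z,C)$. Since $\langle y-z,P_Cx-y\rangle\ge0$ and $\|y-z\|\le R$, we have
$$
\begin{aligned}
\tfrac12\|x-z\|^2&\ge\tfrac12\|y-z\|^2+\tfrac12\|x-y\|^2-Rd_C(x),\\
\tfrac12\|y'-z\|^2&\le\tfrac12\|y-z\|^2+\tfrac12r_j^2+Rr_j.
\end{aligned}
$$
Comparing the values of (2.5) at $x$ and $y'$ now gives
$$
\tfrac12\|x-y\|^2+Rd_C(x)\le3Rr_j+\tfrac12r_j^2+Z+\tfrac18\|x-y'\|^2.
$$
The last term is at most $\frac14\|x-y\|^2+\frac14r_j^2$. As $r_j\le R$, it follows that
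$$
\tfrac14\mathbf E\|x-y\|^2+R\,\mathbf E\,d_C(x)\le BRr_j.
$$
Jensen's inequality and $2\sqrt B\le B$ give (3). Q.E.D.

It is important that the constant in (1) is exactly one, since this allows infinitely many steps to be composed without loss.

**Theorem 2.7.** *If Eq. (2.1) or Eq. (2.2) holds, then $K$ has near-projections of exponent $\theta$. Under Eq. (2.1) it has a selection of exponent $\theta$ with constant at most $ca^{1-\theta}$, where $c$ depends only on $s$.*

*Proof.* Given $U$, choose $R\ge a$ with $\|f-x\|\le R$ for all $f$ in $U$ and $x$ in $K$. Fix $J\ge0$. Let $F_j$ be the map of Proposition 2.6 at level $j$, with parameter $R_J=R$ for $j=J$ and $R_j=Br_{j-1}$ for $j>J$. Define
$$
z_{J-1}=f,\qquad z_j=F_j(z_{j-1},C)\quad(j\ge J).
$$
By (3) and induction, $d_C(z_j)\le Br_j=R_{j+1}$. For $j>J$ we also have $\|z_j-z_{j-1}\|\le R_j+B\sqrt{R_jr_j}\le cr_j$. Thus $z_j$ converges to a point $Q(f,C)$ of $C$, and
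$$
\|Q(f,C)-P_Cf\|\le B\sqrt{Rr_J}+cr_J.
$$
We choose $J$ to make this at most $\eta$. By (1) and (2), with $\epsilon=h(C,D)$,
$$
\|Q(f,C)-Q(g,D)\|\le\|f-g\|+\frac{2\pi R\epsilon}{t_J}+c\sum_{j>J}\min\big\{2^{-js/2}\sqrt{a\epsilon},\ 2^{j/2}\epsilon\big\}.
$$
The two geometric sequences cross where $2^{j(s+1)}=a/\epsilon$, so the sum is at most $ca^{1-\theta}\epsilon^\theta$. Since $\epsilon\le\operatorname{diam}K$, this proves Eq. (1.1). For the last assertion take $f$ in $K$, $R=a$, and $J=0$. Q.E.D.

## 3. The Necessity of the Conditions

We next show that these exponents cannot be improved, even by a rule which makes no attempt to approximate $f$. Given a selection $S$, put
$$
\omega(\epsilon)=\sup\{\|S(C)-S(D)\|: h(C,D)\le\epsilon\}.
$$
All our lower bounds come from the following lemma, in which $v$ is uniformly distributed on $\{-1,1\}^n$. The device of averaging nested convex hulls is due to Isbell [10]; see also [13].

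**Lemma 3.1.** *Let $X$ be any real Banach space, let $l_1,\dots,l_n$ be linear functionals of norm at most one, and put $Tx=(l_i(x))_{i\le n}$. Let $M\subset K$ be compact with diameter at most $\Delta$, and let $TM$ have Euclidean diameter at most $\rho$. If $\gamma>0$, $n\ge16/\gamma^2$, and*
$$
\mathbf E\max_{x\in M}\langle v,Tx\rangle\ge\gamma\rho\sqrt n,
$$
*then every selection satisfies $\omega\big(32\Delta/(\gamma^2n)\big)\ge\gamma\rho/\sqrt n$.*

*Proof.* Let $m=\lfloor\gamma^2n/16\rfloor$, so that $m\ge\gamma^2n/32$. Let $x_v$ maximize $\langle v,Tx\rangle$ over $M$. Let $M_v^k$ be the convex hull of those $x_w$ for which $w$ differs from $v$ in at most $k$ places, and set
$$
C_v=\frac1m\big(M_v^1+\dots+M_v^m\big).
$$
This polytope lies in $M_v^m$, and hence in $K$.

Let $v^i$ denote $v$ with its $i$th sign reversed. A point of $C_{v^i}$ has the form $(p_1+\dots+p_m)/m$ with $p_k\in M_{v^i}^k\subset M_v^{k+1}$. It is within $\Delta/m$ of $(x_v+p_1+\dots+p_{m-1})/m$, which belongs to $C_v$. By symmetry, $h(C_v,C_{v^i})\le\Delta/m$.

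If $w$ differs from $v$ in at most $m$ places, the maximality of $x_w$ gives
$$
\langle v,T(x_w-x_v)\rangle\ge\langle v-w,T(x_w-x_v)\rangle\ge-2\rho\sqrt m\ge-\tfrac12\gamma\rho\sqrt n.
$$
By convexity the resulting lower bound holds with $S(C_v)$ in place of $x_w$. Therefore
$$
\tfrac12\gamma\rho\sqrt n\le\mathbf E\langle v,TS(C_v)\rangle
=\tfrac12\sum_i\mathbf E\,v_i\,l_i\big(S(C_v)-S(C_{v^i})\big)\le\tfrac n2\,\omega(\Delta/m).
$$
Q.E.D.

If $TM$ is a translate of the cube $[-\tau,\tau]^n$, we may take $\rho=2\tau\sqrt n$ and $\gamma=\frac12$. In that case

$$
\omega(128\Delta/n)\ge\tau\qquad(n\ge64).\tag{3.2}
$$

*For the rest of this section $X$ is again a Hilbert space.* To find a suitable $M$ in a general $K$ we pass from entropy to volume. For a compact convex subset $L$ of a Euclidean space, let $\nu_n(L)$ be the largest radius of an $n$-dimensional ball having the same volume as some $n$-dimensional orthogonal projection of $L$. Comparisons of the following kind go back to [16]; see also [18, 19]. We include a proof of the form that we need.

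**Lemma 3.3.** *For $s>\frac12$ there is a constant $\kappa$, depending only on $s$, such that every compact convex set $L$ in a Euclidean space of dimension $2^J$ satisfies*
$$
\sup_{n\ge1}n^se_n(L)\le\kappa\max_{n\le2^J}n^s\nu_n(L).
$$

*Proof.* The Rogers–Shephard inequality [21] gives $\nu_n(L-L)\le4\nu_n(L)$. Passing to $L-L$, adding an arbitrarily small ball, and scaling, we may assume that $L$ is a symmetric convex body with $\nu_n(L)\le n^{-s}$.

Choose $q<2$ and $\beta$ with $0<1/q<\beta<s$. We use Pisier's theorem [19, Chap. 7]: to each symmetric convex body $L'$ of dimension $N$ there corresponds a centered ellipsoid $\mathcal E$ such that, for every $u\ge1$, at most $\exp(c_qNu^{-q})$ translates of $u\mathcal E$ are needed to cover $L'$, and at most that many translates of $uL'$ to cover $\mathcal E$.

Starting with the whole space $X_J$, we define subspaces $X_j$ of dimension $2^j$. Apply the theorem to $P_{X_j}L$. Let $X_{j-1}$ be spanned by the longer half of the axes of $\mathcal E$, and $G_j$ by the remaining axes. At most $\exp(c_q2^j)$ translates of $P_{X_{j-1}}L$ cover $P_{X_{j-1}}\mathcal E$. Comparing volumes, we see that the geometric mean of the longer semiaxes is at most $c_12^{-js}$, with $c_1\ge1$ depending only on $s$. The same bound then holds for each shorter semiaxis.

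It follows that $P_{G_j}L$ can be covered by balls of radius $c_1u2^{-js}$, the logarithm of whose number is at most
$$
c2^ju^{-q}\quad(u\ge1),\qquad c2^j\log(3/u)\quad(0<u<1).
$$
The second bound comes from covering each of the balls for $u=1$ by smaller ones. Both bounds also hold for the line $G_0=X_0$, since $\nu_1(L)\le1$.

Given $k\ge0$, take $u=2^{(j-k)\beta}$ for $j\ge k$ and $u=2^{(j-k)(s+1)}$ for $j<k$. The radii sum to at most $c2^{-ks}$ because $\beta<s$. The logarithms sum to at most $c2^k$ because $q\beta>1$. As $L\subset\sum_jP_{G_j}L$, at most $\exp(c2^k)$ balls of radius $c2^{-ks}$ cover $L$. Together with $e_n(L)\le\nu_1(L)\le1$ for small $n$, this proves the lemma. Q.E.D.

We have now reached our main result.

**Theorem 3.4.** *Let $K$ be a closed bounded convex subset of a real Hilbert space, let $\frac23<\theta<1$, and let $s$ be given by Eq. (1.2). The following are equivalent:*

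(1) *$K$ has near-projections of exponent $\theta$;*

(2) *$K$ has a selection of exponent $\theta$;*

(3) *$e_n(K)=O(n^{-s})$.*

*Moreover, the infimum of the Hölder constants in* (2) *lies between two positive multiples, depending only on $\theta$, of $\big(\sup_nn^se_n(K)\big)^{1-\theta}$.*

*Proof.* Here $s>\frac12$. Theorem 2.7 shows that (3) implies (1) and gives the upper bound for the constant. Clearly (1) implies (2).

Suppose then that $\omega(\epsilon)\le c_0\epsilon^\theta$, and put $a_0=c_0^{1/(1-\theta)}$. Applying the selection to single points shows that $\operatorname{diam}K\le a_0$. Let $L\subset K$ be a polytope with more than one point. Enlarging $X$ if necessary, we place $L$ in a subspace whose dimension is a power of two. The number $a_L=\sup_nn^se_n(L)$ is finite and positive. We claim that $a_L\le ca_0$, with $c$ depending only on $\theta$.

By Lemma 3.3 there is an $n$ for which $\nu_n(L)\ge r/\kappa$, where $r=a_Ln^{-s}$. Let $Y$ be an $n$-dimensional subspace attaining $\nu_n(L)$. Since $e_n(L)\le r$, we can cover $L$ by $2^n$ closed balls of radius $r$. One of them meets $L$ in a convex set $M$ such that $P_YM$ has at least the volume of a ball of radius $r/(2\kappa)$.

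By Urysohn's inequality [21], the mean of the support function of $P_YM$ over the unit sphere of $Y$ is at least this radius. Averaging over the orthonormal bases of $Y$, we find one whose coordinate functionals satisfy
$$
\mathbf E\max_{x\in M}\langle v,Tx\rangle\ge r\sqrt n/(2\kappa).
$$
Take $\Delta=\rho=2r$ and $\gamma=1/(4\kappa)$. If $n\ge16/\gamma^2$, Lemma 3.1 gives
$$
2\gamma r/\sqrt n\le c_0\big(64r/(\gamma^2n)\big)^\theta.
$$
Hence $r^{1-\theta}\le cc_0n^{1/2-\theta}$, which says that $r\le ca_0n^{-s}$. If instead $n<16/\gamma^2$, then $a_L\le\kappa n^s\nu_n(L)\le c\operatorname{diam}K$. The claim follows in both cases.

Apply the claim to the convex hull of a finite subset of $K$ whose mutual distances exceed $2ca_0n^{-s}$. Such a subset can have at most $2^n$ points. A maximal one therefore gives $e_n(K)\le2ca_0n^{-s}$. Q.E.D.

For sets with symmetry, the whole range of exponents can be treated.

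**Theorem 3.5.** *Let $K$ be a closed bounded convex subset of a real Hilbert space with orthonormal basis $b_1,b_2,\dots$, and suppose that $K$ is invariant under all changes of sign of the coordinates. For $\frac12<\theta<1$, conditions* (1) *and* (2) *of Theorem 3.4 are each equivalent to $\sigma_n(K)=O(n^{-s})$.*

*Proof.* By Theorem 2.7 we need only deduce the bound on $\sigma_n$ from (2). Let $\tau$ be the $n$th largest modulus of a coordinate of some $x$ in $K$, where $n\ge64$. By invariance and convexity, $K$ contains a coordinate cube $[-\tau,\tau]^n$, of diameter $2\tau\sqrt n$. Equation (3.2) gives $\tau\le c_0(256\tau/\sqrt n)^\theta$, whence
$$
\tau\le cn^{-\theta/(2-2\theta)}=cn^{-s-1/2}.
$$
Summing the squares of these bounds over the tail gives $\sigma_n(K)\le cn^{-s}$. Q.E.D.

These theorems give the best exponent for many familiar classes, and in the following cases it is attained. The unit ball of the periodic Sobolev space $H^m$ in $d$ variables is an ellipsoid in $L^2$ with $\sigma_n$ of exact order $n^{-m/d}$, so its best exponent is $(2m+d)/(2m+2d)$. The nondecreasing functions from $[0,1]$ to $[0,1]$ have $e_n$ of exact order $1/n$ in $L^2$ [1], so their best exponent is $\frac34$. For the unit ball of $\ell_2$ we have $\sigma_n=1$, and the exponent $\frac12$ of [7] cannot be improved.

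Finally, the unit ball of $\ell_1$, regarded as a subset of $\ell_2$, satisfies $\sigma_n\le n^{-1/2}$. It therefore has near-projections of exponent $\frac23$, although it is not compact. Thus the equivalence in Theorem 3.4 fails for every $\frac12<\theta\le\frac23$.

## 4. General Norms

*From now on $X$ is an arbitrary real Banach space.* We first show that the last example is extremal among all norms.

**Theorem 4.1.** *If the closed bounded convex set $K$ is not compact, there is a constant $c>0$ such that every selection satisfies $\omega(\epsilon)\ge c\epsilon^{2/3}$ for all sufficiently small $\epsilon$.*

*Proof.* Take a sequence $(x_k)$ in $K$ whose mutual distances are bounded away from zero. By the theorem of Brunel and Sucheston [2], we may pass to a subsequence for which $\|\sum\beta_ix_{k_i}\|$ has a limit as $k_1<k_2<\cdots$ tend to infinity, for every finite list of scalars $\beta_i$. For $\alpha$ in $\mathbf R^n$ put
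$$
|\alpha|=\lim\Big\|\sum\alpha_iu_i\Big\|,\qquad u_i=x_{k_{2i-1}}-x_{k_{2i}},
$$
and let $\lambda_n=|(1,\dots,1)|$. Note that $\lambda_1>0$.

We recall the standard properties of this seminorm. Inserting zeros does not change it. Replacing $\alpha_i$ by zero does not increase it: if the $i$th pair of indices runs through $(k,k+1),\dots,(k+N-1,k+N)$, the average of the resulting vectors $u_i$ has norm $O(1/N)$. Consequently

$$
\max\Big\{\lambda_1\|\alpha\|_\infty,\ \frac{\lambda_n}{4n}\|\alpha\|_1\Big\}\le|\alpha|\le2\lambda_n\|\alpha\|_\infty.\tag{4.2}
$$

For the upper bound, separate the positive and negative parts and use convexity. For the bound involving $\|\alpha\|_1$, retain the coordinates of one sign carrying at least half of $\|\alpha\|_1$, average the shifts by $0,\dots,2n-1$ places, and retain the positions $n,\dots,2n-1$.

Let $n\ge256$ be a power of two. Choose the indices so that $\frac12|\alpha|\le\|\sum\alpha_iu_i\|\le2|\alpha|$ on $\mathbf R^n$, and let $\bar x$ be the mean of the $2n$ points used. The set
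$$
M=\Big\{\bar x+\frac1{2n}\sum\alpha_iu_i:\ \|\alpha\|_\infty\le1\Big\}
$$
lies in $K$ and has diameter at most $\Delta=4\lambda_n/n$. Put $\epsilon_n=512\Delta/n=2048\lambda_n/n^2$. We apply Lemma 3.1 with two families of functionals. By Eq. (4.2) and the Hahn–Banach theorem, both extend to $X$ with norm at most one.

First let $l_i(\sum\alpha_ku_k)=\lambda_1\alpha_i/2$. Then Eq. (3.2) gives $\omega(\epsilon_n)\ge\lambda_1/(4n)$.

Next let $l_i(\sum\alpha_ku_k)=\lambda_n(H\alpha)_i/(8n)$, where $H$ is a Hadamard matrix of order $n$. Now $TM$ is a translate of $\mu H[-1,1]^n$, with $\mu=\lambda_n/(16n^2)$, and has diameter $\rho=2\mu n$. By Khintchine's inequality,
$$
\mathbf E\max_{x\in M}\langle v,Tx\rangle=\mu\,\mathbf E\|H^{\mathsf T}v\|_1\ge\tfrac12\mu n^{3/2}.
$$
We may thus take $\gamma=\frac14$, and obtain $\omega(\epsilon_n)\ge\lambda_n/(32n^{3/2})$.

Multiplying the first bound by the square of the second yields $\omega(\epsilon_n)^3\ge c\lambda_1\epsilon_n^2$. Since $\lambda_n\le\lambda_{2n}\le2\lambda_n$, we have $\epsilon_n/4\le\epsilon_{2n}\le\epsilon_n/2$. The theorem follows because $\omega$ is nondecreasing. Q.E.D.

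In the other direction, entropy gives a Hölder selection without any convexity assumption on the norm. The proof uses the random radii and random orderings of [3].

**Theorem 4.3.** *If $s>0$ and $e_n(K)=O(n^{-s})$, then $K$ has a selection of exponent $s/(s+1)$.*

*Proof.* The set $K$ is compact. Take $r_j=a2^{-js}$ and $N_j$ as in Section 2, with $a\ge\operatorname{diam}K$. For each $j\ge1$ choose, independently, a uniformly random ordering of $N_j$ and a number $u_j$ uniformly distributed on $[r_j,2r_j]$.

Fix $p_0$ in $K$. Given $p_{j-1}$ with $d_C(p_{j-1})\le2r_{j-1}$, the set
$$
G_C(u)=\{p\in N_j:\ \|p-p_{j-1}\|\le3r_{j-1},\ d_C(p)\le u\}
$$
is nonempty for $u\ge r_j$. Let $p_j$ be the first point of $G_C(u_j)$. The $p_j$ converge to a random point of $C$, and we let $S(C)\in C$ be its expectation.

Use the same random choices for $D$, where $h(C,D)=\epsilon$, and suppose that the two sequences agree up to step $j-1$. Both $G_C(u)$ and $G_D(u)$ lie between $G_C(u-\epsilon)$ and $G_C(u+\epsilon)$. For $u\ge r_j$ the function $\phi(u)=\log|G_C(u)|$ is nondecreasing, with values in $[0,2^j]$. Given $u_j=u\ge r_j+\epsilon$, the sequences separate at step $j$ with probability at most
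$$
1-\frac{|G_C(u-\epsilon)|}{|G_C(u+\epsilon)|}\le\phi(u+\epsilon)-\phi(u-\epsilon).
$$
Integrating in $u$, and allowing $\epsilon/r_j$ for the event $u_j<r_j+\epsilon$, we find that they first separate at step $j$ with probability at most $3\cdot2^j\epsilon/r_j$. In that event their limits differ by at most $cr_j$. Hence
$$
\|S(C)-S(D)\|\le c\sum_j\min\{2^j\epsilon,r_j\}\le c\epsilon^{s/(s+1)}.
$$
Q.E.D.

This exponent is sharp for uniform approximation. Let $s$ be a positive integer, and let $K$ be the closure in $C[0,1]$ of the functions whose derivatives of orders $0,\dots,s$ are bounded by one. Then $e_n(K)=O(n^{-s})$ [12]. The set $K$ contains all combinations, with coefficients in $[-1,1]$, of $n$ disjoint bumps of height $\tau=cn^{-s}$. Evaluating at their peaks, we obtain $\omega(256\tau/n)\ge\tau$ from Eq. (3.2). This excludes every exponent above $s/(s+1)$.

Although the best exponent thus depends on the norm, the sets with nearly Lipschitz selections have the same description in every space.

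**Corollary 4.4.** *A closed bounded convex subset $K$ of a real Banach space has, for each $\theta<1$, a selection of exponent $\theta$ if and only if $e_n(K)=O(n^{-s})$ for every $s>0$.*

*Proof.* Sufficiency follows from Theorem 4.3. For necessity, note first that $K$ is compact by Theorem 4.1. Suppose that $K-K$ contains the ball of radius $b$ about zero in a subspace $Y$ of dimension $N=n^2$, where $n\ge256$. Take an Auerbach basis $y_i$ of $Y$, and write each $by_i$ as a difference of two points of $K$. Averaging the $N$ segments so obtained shows that $K$ contains a translate of the ball in $Y$ of radius $r=b/(2N)$.

Give $Y$ the inner product of the ellipsoid $\mathcal E$ of largest volume in its unit ball. By John's theorem [21] there is a random functional $l$, of norm one for both norms, with $\mathbf E\,l\otimes l=I/N$. For $n$ independent copies, $\mathbf E\sum_{i\ne k}\langle l_i,l_k\rangle^2\le1$. We may therefore fix $l_1,\dots,l_n$ whose Gram matrix has norm at most two, and extend them to $X$ with norm one. The Euclidean norm of $\sum v_il_i$ has mean square $n$ and is at most $\sqrt{2n}$, so its mean is at least $\sqrt{n/2}$.

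Lemma 3.1 now applies to a translate of $r\mathcal E$, with $\Delta=2r$, $\rho=2\sqrt2\,r$, and $\gamma=\frac14$. It gives $\omega(1024r/n)\ge r/\sqrt{2n}$. A selection of exponent $\theta$ thus forces $r\le cn^{-s}$, and $s$ tends to infinity as $\theta$ tends to one.

Let $\beta_k$ be the supremum of the radii of the $(k+1)$-dimensional centered balls in $K-K$. We have shown that these Bernstein widths decay faster than every power. The Kolmogorov widths of $K-K$ satisfy $d_k\le(k+1)^2\beta_k$ [17], and Carl's inequality [4] states that $\sup_{k\ge1}k^se_k\le c_s\sup_{k\ge0}(k+1)^sd_k$. Hence the entropy numbers of $K-K$, and so those of $K$, decay faster than every power. Q.E.D.

In Hilbert space, then, the attainable exponents above $\frac23$ are determined by the entropy of the class of approximating functions, and they are achieved by rules arbitrarily close to the metric projection. Two questions are not settled here. We have no characterization for $\frac12<\theta\le\frac23$ when $K$ lacks the symmetry of Theorem 3.5. Also, under the borderline hypothesis $e_n(K)=O(n^{-1/2})$, Theorem 2.7 gives every exponent below $\frac23$, but we do not know whether $\frac23$ itself is always attained.
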